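# Uncertainty Propagation at Small Noise: The Worst-Case Size of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified uncertainty propagation becomes expensive when the process noise is weak. We determine how many mixture components it requires. Consider $x_{t+1}=f_t(x_t)+\sigma w_t$ in dimension $d\ge2$, with standard Gaussian noise, an isotropic Gaussian initial state, and possibly time-varying maps with bounded first and second derivatives. Suppose that the trajectory stays in a fixed ball with high probability. We prove that the worst-case number of Gaussians needed to approximate the law of $x_t$ to a fixed total variation accuracy is $\sigma^{-\gamma}$, up to powers of $\log(1/\sigma)$, where $\gamma=d-d/(2d+4)$. The exponent drops to $d-1/2$ for volume-preserving maps and to $3d/4$ for symplectic maps. Mixtures of transition kernels need exponent $d$ in all three classes. A single randomized algorithm attains the three optimal exponents. Its size and error bounds do not depend on $t$, and they require neither contraction nor mixing.

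## I. Introduction

Safety constraints on a stochastic system are statements about the law of its state. For non-linear dynamics this law must be approximated, often by a Gaussian mixture. Figueiredo, Patane, Lahijanian and Laurenti [1] certify such approximations in total variation (TV), which controls the probability of every event. Their bound accumulates over time, and they report that it deteriorates as the noise shrinks. Accurate physical models have weak noise, so it matters whether this cost belongs to the method or to the problem. How many Gaussians does uncertainty propagation need at noise level $\sigma$?

The components in [1] are transition kernels, each of which covers a volume of order $\sigma^d$. Later guarantees [2], [3] use the Wasserstein distance, which does not control arbitrary events. Optimal sizes are known for one-dimensional mixtures with a common variance [4]. Splitting methods [5], [6] adapt the covariances to the dynamics, but rely on heuristics.

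The closest result is due to Hernández, Ranard and Riedel [7], who study the quantum–classical correspondence. They approximate a noisy Hamiltonian flow by a continuous mixture of squeezed Gaussians of phase-space volume $\hbar^{d/2}$. For $\sigma^2\lesssim\hbar$, their error is of order $t\hbar^2\sigma^{-3}$. The threshold $\hbar\approx\sigma^{3/2}$ anticipates our symplectic exponent, and we borrow their use of symplectic covariances. Their bound grows with time and does not determine the least number of components.

We find the worst-case exponent for systems with additive Gaussian noise, two bounded derivatives and bounded trajectories, in dimension $d\ge2$. The contributions are: i) a mixture scheme whose TV bound does not accumulate over time; ii) upper bounds on its size for general, volume-preserving and symplectic dynamics; and iii) lower bounds for arbitrary Gaussian mixtures that match up to logarithmic factors. The worst case is taken over time-varying systems, which may depend on $\sigma$, and the accuracy is held fixed.

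## II. Problem Formulation

### A. Notation

The law and density of $x_t$ are $\mathbb P_{x_t}$ and $p_t$. For a positive definite matrix $S$, put $|u|_S^2=u^\top S^{-1}u$. The order on symmetric matrices is $\preceq$. A Gaussian mixture of size $K$ is a convex combination of $K$ Gaussians with arbitrary means and covariances. Throughout,
$$\lambda=\log(1/\sigma).$$

### B. System Description

We study
$$x_{t+1}=f_t(x_t)+\sigma w_t,\qquad x_0\sim\mathcal N(\mu_0,a^2I),\tag{1}$$
on $\mathbb R^d$, $d\ge2$. The $w_t$ are standard Gaussian vectors, independent of each other and of $x_0$. The maps are $C^2$ and need not be invertible. In operator norm they satisfy
$$\|Df_t\|\le\Lambda,\qquad \|D^2f_t\|\le L,$$
with $\Lambda\ge1$ and $L>0$. We attach an exponent to each of three classes.

| Class | Additional condition | Exponent $\gamma$ |
|---|---|---|
| General | None | $d-\dfrac{d}{2d+4}$ |
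| Volume-preserving | $\det Df_t=\pm1$ | $d-\dfrac12$ |
| Symplectic ($d$ even) | $Df_t^\top J\,Df_t=J$ | $\dfrac{3d}{4}$ |

Here $J$ is the standard symplectic matrix.

### C. Problem Statement

Let $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. Fix an accuracy $\delta\in(0,1)$ and a radius $R$.

**Definition 1.** A time $t$ is *confined* if, with probability at least $1-\delta/8$, we have $|x_j|\le R$ for all $j$ with $\max(0,t-1/\sigma)\le j\le t$.

**Example 1.** Suppose $|f_t(x)|\le c|x|+b$ with $c<1$. Then $|x_j|\le|x_0|+b/(1-c)+\sigma\sum_i c^i|w_{j-1-i}|$, and the last term exceeds $1$ with probability $O(\sigma^2)$. For a suitable $R$ and small $\sigma$, every time is confined.

**Problem 1.** Approximate $\mathbb P_{x_t}$ within TV distance $\delta$ at each confined time. Use mixtures whose size is independent of $t$ and grows as slowly as possible as $\sigma\to0$.

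*Approach.* Section III shapes the components with a Riccati recursion and bounds their number. Section IV gives the algorithm. Section V constructs systems that show the exponents are optimal. Section VI contains the proofs.

## III. Stochastic Approximation Scheme

Over a distance $r$, linearizing $f_t$ causes an error of order $Lr^2$, which the noise hides when $Lr^2\lesssim\sigma$. Accordingly, set
$$\ell=2d+2+4\log\Big(1+\frac1{L\sigma}\Big),\qquad r^2=\frac{\sigma}{L\sqrt\ell}.\tag{2}$$
We assume $\sigma\le r$ and $\sigma r\le a^2$. Both hold for small $\sigma$.

Given a trajectory of (1), draw independent standard Gaussian vectors $v_t$ and put
$$y_t=x_t+rv_t,\qquad A_t=Df_t(y_t).$$
Define
$$\Sigma_0=\tfrac12\sigma rI,\qquad \Sigma_{t+1}^{-1}=(A_t\Sigma_tA_t^\top+\sigma^2I)^{-1}+r^{-2}I.\tag{3}$$
This is a Kalman covariance recursion for the fictitious measurements $y_t$. From $K$ independent copies and a factor $\epsilon>0$, form
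$$\hat{\mathbb P}_{x_t}=\frac1K\sum_{k=1}^K\mathcal N\big(x_t^{(k)},\epsilon^2\Sigma_t^{(k)}\big).\tag{4}$$

### A. Total variation bounds

The reciprocal of the probability covered by one component is measured by
$$Z_t=\frac{1}{p_t(x_t)\sqrt{\det\Sigma_t}}.$$

**Theorem 1.** For System (1) and the scheme (2)–(4), and for all $t\ge0$ and $N>0$,
$$\mathbb E\,\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le\frac\epsilon2\sqrt{5d}+\Pr(Z_t>N)+\frac12\sqrt{\frac{N}{K(2\pi\epsilon^2)^{d/2}}}.\tag{5}$$
The TV distance exceeds its mean by $\tau>0$ with probability at most $e^{-2K\tau^2}$. Neither confinement nor the bound on $Df_t$ is needed.

The proof moves the whole trajectory at once instead of adding up one-step errors. This is why the first term does not depend on $t$. For the two conservative classes, the second term has an explicit bound.

**Corollary 1.** For volume-preserving or symplectic dynamics, $\sqrt{\det\Sigma_t}\ge\nu$ at all times, where
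$$\nu=2^{-d/2}(8d)^{-1/2}\,r\sigma^{d-1}\qquad\text{or}\qquad\nu=(\sigma r/2)^{d/2},$$
respectively. Hence, for every Borel set $\mathcal S$, one may substitute in (5)
$$\Pr(Z_t>N)\le\Pr(x_t\notin\mathcal S)+\frac{\operatorname{vol}\mathcal S}{N\nu}.\tag{6}$$

**Remark 1.** For every system, $\Sigma_t\succeq\sigma^2I/2$, so (6) holds with $\nu=(\sigma^2/2)^{d/2}$. Suppose some mixture of $K_0$ kernels $\mathcal N(\cdot,\sigma^2I)$ has error $\delta$. Then $K_0$ balls of radius $C(d,\tau)\sigma$ carry probability at least $1-\delta-\tau$. Thus (4) reaches expected error $\delta+4\tau$ with $C'(d,\tau)K_0$ components.

### B. Convergence Analysis

**Theorem 2.** Fix $d\ge2$ and $a,L,\Lambda,R,\delta$, and let $\epsilon=\delta/(2\sqrt{5d})$. There are $C,\sigma_0>0$, depending only on these parameters, with the following property. Let $\sigma\le\sigma_0$, let (1) belong to one of the three classes, and take
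$$K\ge C\lambda^{d+3}\sigma^{-\gamma}.$$
Then, at every confined time $t$,
$$\Pr\big(\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})>\delta\big)\le e^{-K\delta^2/8}.$$
In particular, a mixture of size $K$ and error at most $\delta$ exists at every confined time.

The general exponent reflects a balance between the creation and the loss of detail. A component has to be split once it is about $r$ long, and it is never much thinner than $\sigma$. A bounded region can therefore create about $1/(r\sigma^{d-1})$ components per step. Over $n$ steps, diffusion merges components that are closer than $\sigma\sqrt n$. Equating $n/(r\sigma^{d-1})$ with $(\sigma\sqrt n)^{-d}$ gives $n\approx\sigma^{-1/(d+2)}$ and the stated $\gamma$. The proofs of Theorems 2 and 3 make the two directions of this argument rigorous.

## IV. Algorithm

**Algorithm 1.** Input: System (1), $\epsilon$ and $K$.

1. Compute $r$ from (2). Draw $K$ independent initial states and give each the matrix $\Sigma_0$.
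2. At time $t$, output (4).
3. For each component, draw $v_t$, evaluate $A_t=Df_t(x_t+rv_t)$ and update $\Sigma_t$ by (3).
4. Advance each state by (1), with fresh noise, and return to Step 2.

Each component costs one evaluation of $f_t$, one Jacobian and $O(d^3)$ operations per step. The work is linear in the mixture size, whereas that of [1] is quadratic. The class of the system enters only through the choice of $K$.

Unlike the certificate in [1], the guarantee is probabilistic. By a union bound, Theorem 2 holds simultaneously at all confined times $t\le T$, except with probability $(T+1)e^{-K\delta^2/8}$.

## V. Tightness of the Bounds

**Theorem 3.** For $d\ge2$ and $\delta\in(0,1)$ there are $a,L,\Lambda,R,c,\sigma_0>0$ with the following property. For each class and each $\sigma\le\sigma_0$, there are a time-varying system in that class and a time $T$ such that:

1. Every $t\le T$ is confined.
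2. Every Gaussian mixture within TV distance $\delta$ of $\mathbb P_{x_T}$ has at least $c\lambda^{-12d}\sigma^{-\gamma}$ components.
3. If all its covariances equal $\sigma^2I$, it has at least $c\sigma^{-d}$ components.

We describe the three systems here and analyze them in Section VI-D.

Fix a small $\eta=\eta(d,\delta)$. Choose $a$ so that $\mathcal N(0,a^2I)$ gives probability at least $1-\eta$ to the ball of radius $\eta/2$. Let $k$ be the largest integer with
$$h:=4^{-k(d+2)}\ge\lambda^{12}\sigma.$$
We write $u_1,\dots,u_d$ for spatial coordinates.

### A. Conservative benchmarks

The baker map $b_{ij}$ acts on the unit cube by
$$(u_i,u_j)\mapsto\Big(2u_i-\lfloor2u_i\rfloor,\ \frac{u_j+\lfloor2u_i\rfloor}{2}\Big).$$
Let $\beta$ be a smooth step from $0$ to $1$, rescaled so that its transition lies in $[-\lambda^{-2},\lambda^{-2}]$. Apply in succession
$$u_j\mapsto u_j+\beta(u_i-\tfrac12),\qquad u_i\mapsto u_i-\tfrac12\beta(u_j-1),\qquad(u_i,u_j)\mapsto(2u_i,u_j/2).$$
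The result equals $b_{ij}$ at points of the cube farther than $\lambda^{-2}$ from its faces and mid-planes. Divide each of the three maps into $\lceil\lambda^4\rceil$ equal steps, and call the resulting sequence a *stage*. Every step is a volume-preserving diffeomorphism whose first and second derivatives are $O(1)$.

The **volume-preserving benchmark** starts from the Gaussian with covariance $a^2I$ at the center of the cube. For each $i=2,\dots,d$, it runs the stage $b_{1i}$ exactly $\log_2(1/h)$ times. This draws the mass into thin parallel tubes. A last step bends them:
$$u_2\mapsto u_2+h\,\psi(u_1/\sqrt h).\tag{7}$$
Here $\psi(s)=s^2$, and the shear is cut off for $|u_1|\ge2$.

The **symplectic benchmark** runs the planar version of this system in each of the $d/2$ conjugate pairs.

### B. General benchmark

This system produces tubes in $B=4^k$ batches and stores them in compressed form. It uses three balls of radius $10d$, with centers at successive distance $40d$ along a line: a reservoir, a factory and a store. We use local coordinates in each. We prescribe maps with $C^2$ norm $O(1)$ near each ball and join them with fixed cutoffs.

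The initial Gaussian is centered in the reservoir. On the store, the map is always the identity. Round $j=0,\dots,B-1$ has three parts.

1. *Selection.* Map the reservoir to a point $-\vartheta e_1$. Then apply $u\mapsto g(u_1)e_1$ for $\lceil\lambda^2\rceil$ steps. Here $g$ is smooth, odd and nondecreasing, with $g(s)=2s$ on $[-1,1]$ and $g=3$ on $[3/2,\infty)$. Choose $\vartheta\in[0,2]$ so that this noisy iteration ends with $u_1>0$ with probability $\log(1/\eta)/B$. Send a neighborhood of $3e_1$ to the center of the factory's cube. Send a neighborhood of $-3e_1$ to the reservoir's origin, and hold it there by a constant map.

2. *Production.* Double distances from the center of the cube until the standard deviation lies in $[a/3,a]$. Run the volume-preserving benchmark with $\psi(s)=\sin2\pi s$. Then run the stage $b_{i1}$ exactly $k$ times for each $i\ge2$.

3. *Storage.* Halve $u_1$ a total of $2k$ times. Translate the resulting slab onto $[j/B,(j+1)/B]\times[0,1]^{d-1}$ in the store.

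## VI. Proofs

We repeatedly use the least-squares identity
$$\min_b\big\{|b|_P^2+|u-Ab|_S^2\big\}=|u|^2_{APA^\top+S},\qquad P,S\succ0.\tag{8}$$
Constants $c,C$ and asymptotic notation depend only on the fixed parameters, never on $t$ or on the particular maps.

### A. Proof of Theorem 1

The Fisher information computation below is the one behind posterior Cramér–Rao bounds [8]. The final truncation is the standard soft-covering argument [9].

**A path ending in the desired perturbation.** For $\xi=(\xi_0,\dots,\xi_t)$, define
$$\mathcal E(\xi)=\frac{2|\xi_0|^2}{\sigma r}+\sum_{s<t}\frac{|\xi_{s+1}-A_s\xi_s|^2}{\sigma^2}+\sum_{s=1}^t\frac{|\xi_s|^2}{r^2}.$$
By (3), (8) and induction,
$$\min\{\mathcal E(\xi):\xi_t=u\}=|u|^2_{\Sigma_t}.\tag{9}$$
Draw an independent standard Gaussian vector $z$, and let $\xi$ be the minimizer with $\xi_t=\Sigma_t^{1/2}z$. It depends only on $(y,z)$, and $\mathcal E(\xi)=|z|^2$.

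By optimality, its energy up to time $s$ is $e_s=|\xi_s|^2_{\Sigma_s}$. Put $b_s=|\xi_s|^2/r^2$ and $\kappa=\sigma^2/(\sigma^2+r^2)$. For $s\ge1$ we have $\Sigma_s^{-1}\preceq(\sigma^{-2}+r^{-2})I$, so
$$e_s-e_{s-1}\ge b_s\ge\kappa e_s.$$
Consequently,
$$\sum_{s=0}^tb_s\le|z|^2,\qquad b_s\le e_s\le(1-\kappa)^{t-s}|z|^2.$$

For a standard Gaussian vector $w$, the facts $u^+\le4e^{u/4-1}$ and $\mathbb Ee^{|w|^2/4}=2^{d/2}$ give
$$\mathbb E(|w|^2-\ell+2)^+\le2\kappa.$$
Here we used $1/\kappa\le1+1/(L\sigma)$. Now bound $|w_s|^2$ by $\ell-2+(|w_s|^2-\ell+2)^+$, and treat $v_s$ likewise. The two estimates on $b_s$ and the independence of $z$ yield
$$\mathbb E\sum_sb_s|w_s|^2\le d\ell,\qquad\mathbb E\sum_sb_s|v_s|^2\le d\ell.\tag{10}$$

**Shifting the trajectory.** The joint density of the paths $(x,y)$ is proportional to $e^{-U}$, where
$$U=\frac{|x_0-\mu_0|^2}{2a^2}+\sum_{s<t}\frac{|x_{s+1}-f_s(x_s)|^2}{2\sigma^2}+\sum_{s\le t}\frac{|y_s-x_s|^2}{2r^2}.$$
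Differentiate in $x$ along $\xi$, with $(y,z)$ fixed:
$$\partial_\xi^2U=\frac{|\xi_0|^2}{a^2}+\sum_{s\le t}b_s+\sum_{s<t}\left(\frac{|\xi_{s+1}-Df_s(x_s)\xi_s|^2}{\sigma^2}-\frac{\langle w_s,D^2f_s(x_s)(\xi_s,\xi_s)\rangle}{\sigma}\right).$$
We have $\|Df_s(x_s)-A_s\|\le Lr|v_s|$, $Lr^2/\sigma=\ell^{-1/2}$ and $a^{-2}+r^{-2}\le2/(\sigma r)$. Therefore
$$\partial_\xi^2U\le2\mathcal E(\xi)+\sum_sb_s\Big(\frac{2|v_s|^2}{\ell}+\frac12+\frac{|w_s|^2}{2\ell}\Big).$$
By (10), the expectation is at most $5d$.

For fixed $y$, the function $e^{-U}$ has Gaussian decay in $x$, and the first two derivatives of $U$ grow polynomially. Integration by parts thus gives
$$\mathbb E(\partial_\xi U)^2=\mathbb E\,\partial_\xi^2U\le5d.$$
Translating a density changes it in $L^1$ by at most the $L^1$ norm of the corresponding directional derivative. Apply this for each $(y,z)$, and put $x_t'=x_t+\epsilon\Sigma_t^{1/2}z$. We obtain
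$$\mathrm{TV}\big(\mathrm{law}(x_t',y),\mathrm{law}(x_t,y)\big)\le\frac\epsilon2\mathbb E|\partial_\xi U|\le\frac\epsilon2\sqrt{5d}.\tag{11}$$

**Sampling.** Let $\varphi(u)$ be the density of $\mathcal N(x_t,\epsilon^2\Sigma_t)$, set to zero wherever $p_t(u)\sqrt{\det\Sigma_t}<1/N$. Let $\bar\varphi=\mathbb E\varphi$, and let $\hat\varphi$ be the average of the $K$ copies of $\varphi$. For every Borel set $A$, (11) gives
$$\int_A\bar\varphi\ge\Pr(x_t\in A,\ Z_t\le N)-\frac\epsilon2\sqrt{5d}.$$
Hence $\int(p_t-\bar\varphi)^+$ is at most the sum of the first two terms of (5).

Next, $\varphi\le N'p_t$ with $N'=N(2\pi\epsilon^2)^{-d/2}$, so $\operatorname{Var}\hat\varphi\le N'p_t\bar\varphi/K$. By Cauchy–Schwarz,
$$\mathbb E\int(\bar\varphi-\hat\varphi)^+=\tfrac12\int\mathbb E|\bar\varphi-\hat\varphi|\le\tfrac12\sqrt{N'/K}.$$
The density of (4) dominates $\hat\varphi$, so its TV error is at most $\int(p_t-\hat\varphi)^+$. This proves (5).

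Changing one copy changes the TV distance by at most $1/K$. McDiarmid's inequality [10] bounds the upper tail of such a function of $K$ independent variables by $e^{-2K\tau^2}$. ∎

### B. Proof of Corollary 1

Put $\theta=\sigma/r\le1$ and $\alpha=\sigma r/2$. Recursion (3) reads $\Sigma_{t+1}=\phi(A_t\Sigma_tA_t^\top)$, where
$$\phi(u)=\big((u+\sigma^2)^{-1}+r^{-2}\big)^{-1}$$
preserves the matrix order. For $u\ge0$, cross-multiplication shows that
$$\frac{\phi(\alpha u)}\alpha=\frac{u+2\theta}{1+\theta^2+\theta u/2}\ge\chi(u):=\frac{u+\theta}{1+\theta u}.$$
Define $S_0=I$ and $S_{t+1}=\chi(A_tS_tA_t^\top)$. By induction, $\Sigma_t\succeq\alpha S_t$.

*Symplectic case.* A positive definite $S$ is symplectic exactly when $JSJ^{-1}=S^{-1}$. Since $\chi(1/u)=1/\chi(u)$, the map $\chi$ preserves this property. So does congruence by $A_t$. Thus $S_t$ is symplectic and $\det S_t=1$.

*Volume-preserving case.* We show by induction that $\det S_t\ge\theta^{d-2}/(8d)$. Let $u_1\ge\dots\ge u_d$ be the eigenvalues of $A_tS_tA_t^\top$. Their product is $\det S_t$, and $\chi\ge\theta$ everywhere.

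- If $\theta u_1\ge1/d$, then $\chi(u_1)\ge1/((d+1)\theta)$, which suffices.
- If $\theta u_1<1/d$ and $u_1u_d\ge1/(2d)$, then $\chi(u_1)\chi(u_d)\ge u_1u_d/4\ge1/(8d)$, which also suffices.
- Otherwise, $\prod_i(1+\theta u_i)\le1+2d\theta u_1\le1+\theta/u_d$. Since $\chi(u)=u(1+\theta/u)/(1+\theta u)$, we get $\det S_{t+1}\ge\det S_t$.

This gives both values of $\nu$. Finally, $Z_t>N$ implies $p_t(x_t)<1/(N\nu)$, which proves (6). ∎

### C. Proof of Theorem 2

It suffices to show that
$$\Pr\big(Z_t>C\lambda^{d+3}\sigma^{-\gamma}\big)\le\delta/4\tag{12}$$
at confined times. Each term of (5) can then be made at most $\delta/4$, and we take $\tau=\delta/4$. For the conservative classes, (12) follows from Corollary 1 with $\mathcal S$ the ball of radius $R$.

For the general class, we construct a deterministic function $q$ of small integral such that $q(x_t)\sqrt{\det\Sigma_t}$ is large with high probability. Put
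$$\rho=\frac{\sqrt\sigma}{\lambda^2},\qquad\Delta=\frac{\sigma}{2L\rho},\qquad n=\big\lfloor(\rho/\sigma)^{2/(d+2)}\big\rfloor.$$
For small $\sigma$ we have $\sigma\ll\rho\le r$, $6\lambda r\le\Delta$ and $2n\sigma\le r$.

To cover $t<n$, extend (1) to negative times with identity maps and $x_{-n}\sim\mathcal N(\mu_0,(a^2-n\sigma^2)I)$. This leaves the law from time $0$ onward unchanged. All time indices below lie in $[t-n,t]$.

**Step 1: calm times.** For a sequence of points $z=(z_i)$, define
$$\Phi_{jk}(z)=Df_{k-1}(z_{k-1})\cdots Df_j(z_j),\qquad W_{jk}(z)=\sigma^2\sum_{j<i\le k}\Phi_{ik}(z)\Phi_{ik}(z)^\top,$$
with $\Phi_{jj}=I$. We omit the argument when $z$ is the true trajectory $x$. For paths on $[j,k]$ with $\xi_j=0$, put
$$Q_z(\xi)=\sigma^{-2}\sum_{j\le i<k}|\xi_{i+1}-Df_i(z_i)\xi_i|^2.$$
By (8), the minimum of $Q_z$ subject to $\xi_k=u$ is $|u|^2_{W_{jk}(z)}$.

Call $j<t$ *calm* if
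$$\sum_{j<k\le t}\operatorname{tr}W_{jk}\le\rho^2.$$
For such $j$ we have $\sum_i|\xi_i|^2\le\rho^2Q_x(\xi)$. If, in addition, $|z_i-x_i|\le\Delta$ for $j\le i<k$, then $|\sqrt{Q_z}-\sqrt{Q_x}|\le\frac12\sqrt{Q_x}$. Hence
$$\tfrac14Q_x\le Q_z\le4Q_x,\qquad\tfrac14W_{jk}\preceq W_{jk}(z)\preceq4W_{jk}.\tag{13}$$

Let $z^j$ be the noise-free orbit starting from $x_j$ at time $j$. Let $\mathcal G$ be the event that the confinement in Definition 1 occurs, that all $|v_j|\le\lambda$, and that for all $j<k$,
$$\Big|\sigma\sum_{j\le i<k}\Phi_{i+1,k}(z^j)w_i\Big|_{W_{jk}(z^j)}\le\lambda.\tag{14}$$
Given $x_j$, the left side is the norm of a standard Gaussian vector. Thus $\Pr(\mathcal G)\ge1-\delta/8-o(1)$. On $\mathcal G$, all $|x_j|\le R+1/2$, including at negative times. We work on this event in Steps 2–4.

**Step 2: a cell of starting points with nearly the same endpoint.** Fix a calm $j$ and write $z=z^j$. We claim that
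$$|x_k-z_k|_{W_{jk}}\le4\lambda\qquad(j<k\le t).\tag{15}$$
Suppose this holds before time $k$. Then $|x_i-z_i|\le4\lambda\rho\le\Delta$ for $i<k$, so (13) applies. The Taylor remainders of $f_i$ about $z_i$ have total norm at most
$$\frac L2\sum_{j<i<k}16\lambda^2\operatorname{tr}W_{ji}\le8L\lambda^2\rho^2\le\sigma.$$
Their contribution to $x_k-z_k$ therefore has $W_{jk}(z)$-norm at most $1$. By (14) and (13), $|x_k-z_k|_{W_{jk}}\le2(\lambda+1)$. This proves (15).

Define
$$O_j=\rho^{-2}\sum_{k=j}^t\Phi_{jk}^\top\Phi_{jk},\qquad H_j=\Phi_{jt}^\top W_{jt}^{-1}\Phi_{jt},\qquad G_j=H_j+O_j.$$
Take $\zeta$ with $\zeta^\top G_j\zeta\le1$, and let $z'$ be the noise-free orbit from $x_j+\zeta$. We claim that
$$\sum_{i=j}^k|z_i'-z_i|^2\le4\rho^2\qquad(j\le k\le t).$$
This holds at $k=j$, since $|\zeta|\le\rho$. Suppose it holds at $k-1$. Then $z_i$ and $z_i'$ are within $\Delta$ of $x_i$ for $i<k$. The path $\xi_i=z_i'-z_i-\Phi_{ji}\zeta$ therefore satisfies
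$$|\xi_{i+1}-Df_i(x_i)\xi_i|\le L\Delta|z_i'-z_i|.$$
So $Q_x(\xi)\le1$ on $[j,k]$, and $\sum_i|\xi_i|^2\le\rho^2$. Since also $\sum_i|\Phi_{ji}\zeta|^2\le\rho^2$, the claim holds at $k$.

At $k=t$, the same argument gives $|z_t'-z_t|_{W_{jt}}\le2$. Together with (13) and (15),
$$|x_t-z_t'|_{W_{jt}(z')}\le10\lambda,\qquad W_{jt}(z')\preceq4W_{jt}.\tag{16}$$

Now define
$$q(u)=\sum_{j=t-n}^{t-1}\int_{|z_j'|\le R+1}\frac{\mathbf 1\{|u-z_t'|_{W_{jt}(z')}\le10\lambda\}}{\sqrt{\det W_{jt}(z')}}\,dz_j',$$
where $z'$ is the noise-free orbit from the integration variable. This function is deterministic, and $\int q\le Cn\lambda^d$. Restricting each integral to the cell just constructed, (16) gives
$$q(x_t)\ge c\sum_{j\text{ calm}}(\det G_j\,\det W_{jt})^{-1/2}.\tag{17}$$

**Step 3: comparison with the Riccati matrix.** The index $t-1$ is calm. Let $s$ be the earliest calm index. All later indices below $t$ are calm too. Put $W=W_{st}$ and $P_j=W_{sj}$.

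Take the $Q_x$-minimizing path on $[s,t]$ ending at $u$, and extend it by zero before $s$. Since $|y_i-x_i|\le\Delta$, its transition cost in $\mathcal E$ is at most $4Q_x$. Its measurement cost is at most $(\rho^2/r^2)Q_x\le Q_x$. Its initial cost is zero if $s\ge0$, and at most $(2n\sigma/r)Q_x\le Q_x$ otherwise. Hence (9) gives
$$\Sigma_t\succeq W/6.$$

For $s<j<t$ we have $W=\Phi_{jt}P_j\Phi_{jt}^\top+W_{jt}$. Calmness of $s$ gives $\operatorname{tr}(P_jO_j)\le1$, so $O_j\preceq P_j^{-1}$. Therefore
$$\frac{\det W}{\det W_{jt}\det G_j}=\frac{\det P_j\det(P_j^{-1}+H_j)}{\det G_j}\ge2^{-d}\det(P_j+G_j^{-1}).$$
Writing $M_j=P_j+G_j^{-1}$, we obtain from (17)
$$q(x_t)\sqrt{\det\Sigma_t}\ge c\sum_{s<j<t}\sqrt{\det M_j}.\tag{18}$$

**Step 4: the sum in (18) is at least $c\rho\sigma^{d-1}$.**

Suppose first that $s>t-n$, so that $s-1$ is not calm. For $k>s$,
$$W_{s-1,k}\preceq(1+\Lambda^2)P_k.$$
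Also $W_{s-1,s}=\sigma^2I$ and $\operatorname{tr}P_t\le\Lambda^2\operatorname{tr}P_{t-1}+d\sigma^2$. It follows that $\sum_{s<j<t}\operatorname{tr}P_j\ge c\rho^2$. Since $M_j\succeq P_j\succeq\sigma^2I$,
$$\sum_{s<j<t}\sqrt{\det M_j}\ge\sigma^{d-1}\sum_{s<j<t}\sqrt{\operatorname{tr}P_j/d}\ge c\rho\sigma^{d-1}.$$

Suppose instead that $s=t-n$. Use (8) twice, together with $O_j\preceq P_j^{-1}$:
$$\begin{aligned}|\zeta|_{M_j}^2&=\min_b\{|b|_{P_j}^2+(\zeta-b)^\top G_j(\zeta-b)\}\\&\le2\zeta^\top O_j\zeta+3\min_b\{|b|_{P_j}^2+|\Phi_{jt}(\zeta-b)|_{W_{jt}}^2\}\\&=2\zeta^\top O_j\zeta+3|\Phi_{jt}\zeta|_W^2.\end{aligned}$$
Calmness of $s$ gives $\sigma^2\sum_{s<j<t}\operatorname{tr}O_j\le1$. The definition of $W$ gives $\sigma^2\sum_{s<j<t}\operatorname{tr}(\Phi_{jt}^\top W^{-1}\Phi_{jt})\le d$. Thus
$$\sigma^2\sum_{s<j<t}\operatorname{tr}M_j^{-1}\le3d+2.$$
At least half of these $n-1$ matrices therefore satisfy $M_j\succeq cn\sigma^2I$. The sum in (18) is then at least $cn^{1+d/2}\sigma^d\ge c'\rho\sigma^{d-1}$.

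**Conclusion.** Integrating $p_t$ over the set in question shows that
$$\Pr\Big(p_t(x_t)\le\frac{q(x_t)}{\lambda\int q}\Big)\le\frac1\lambda.$$
Hence, with probability at least $1-\delta/8-o(1)$,
$$Z_t\le\frac{C\lambda^{d+1}n}{\rho\sigma^{d-1}}\le C\lambda^{d+3}\sigma^{-d+d/(2d+4)}.$$
This is (12). ∎

### D. Proof of Theorem 3

For $\psi(s)=s^2$ or $\psi(s)=\sin2\pi s$, let $E\subset\mathbb R^d$ be the set on which each of
$$u_2-\psi(u_1),\ u_3,\ \dots,\ u_d$$
is within $\eta$ of $\frac12+\mathbb Z$.

**Lemma 1.** A Gaussian whose covariance $S$ satisfies $\det S\ge\eta^{-2d}$ gives $E$ probability at most $C_d\eta^{1/3}$. For even $d$, the same holds for the product of $d/2$ planar copies of $E$.

*Proof.* If $S_{11}\ge\eta^{-2}$, take $v=Se_1/S_{11}$, so that $v_1=1$. Otherwise the Schur complement of $S_{11}$ has an eigenvalue at least $\eta^{-2}$, and we take a corresponding unit vector $v$ with $v_1=0$. In both cases $|v|_S\le\eta$. Shifting the Gaussian by $sv$, $0\le s\le1$, thus changes it by at most $\eta$ in TV. Averaging over $s$, it suffices to show that for every $u$,
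$$\operatorname{vol}\{s\in[0,1]:u+sv\in E\}\le C_d\eta^{1/3}.$$

If $v_1=0$, one of the constrained quantities is affine in $s$, with slope at least $d^{-1/2}$ in absolute value. The bound follows.

If $v_1=1$, consider $F(s)=u_2+sv_2-\psi(u_1+s)$. The set where $|F'|<\eta^{2/3}$ has length $O(\eta^{1/3})$. Its complement splits into boundedly many intervals on which $F'$ is monotone and has constant sign. On each, the image of Lebesgue measure under $F$ has a density that is monotone on its support and at most $\eta^{-2/3}$. It therefore gives the $\eta$-neighborhood of $\frac12+\mathbb Z$ mass at most $2\eta(1+2\eta^{-2/3})$.

For the product set, $\det S$ is at most the product of the determinants of its planar blocks. One of these is at least $\eta^{-4}$, and the planar case applies to that marginal. ∎

**Reduction.** For each benchmark we will find a measure $\mu'\le\mathbb P_{x_T}$ and a diagonal matrix $H$ with three properties:

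- The mass of $\mu'$ is at least $1-C_d\eta$.
- Its density is bounded independently of $\sigma$.
- It is carried by $HE$, where $E$ is the product set in the symplectic case.

Consider a mixture of size $K$. Call a component small if its covariance has determinant less than $\eta^{-2d}(\det H)^2$. Each small component has mass at least $1-\eta$ in an ellipsoid of volume at most $C\det H$. Remove these ellipsoids from $HE$. By Lemma 1, the mixture gives the remaining set mass at most $C_d\eta^{1/3}$. The true law gives it at least $1-C_d\eta-CK\det H$. For $\eta$ small in terms of $d$ and $\delta$, accuracy $\delta$ forces
$$K\ge c/\det H.\tag{19}$$
If all covariances equal $\sigma^2I$, removing balls of radius $C\sigma$ gives $K\ge c\sigma^{-d}$ in the same way.

Each benchmark runs for a number of steps polynomial in $1/\sigma$. We may therefore assume that all $|w_t|\le\lambda$, at a cost $o(1)$ in probability.

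**Conservative benchmarks.** Volume-preserving diffeomorphisms and convolutions do not increase the supremum of a density. The density therefore stays bounded.

Within a stage, all partial compositions are $O(\lambda^4)$-Lipschitz. The noise thus changes the outcome of a stage by $O(\lambda^9\sigma)$. By the density bound, a given stage starts within $\lambda^{-2}$ of a face or mid-plane of the cube with probability $O(\lambda^{-2})$. There are $O(\lambda)$ stages. Except with probability $C_d\eta+o(1)$, the initial state lies within $\eta/2$ of the center and every stage performs its baker map up to an error $O(\lambda^9\sigma)$.

Attach a period $h_i$ to each coordinate $i\ge2$, initially equal to $1$, and halve it at each application of $b_{1i}$. Exact baker maps preserve the phase $u_i/h_i$ modulo $1$. All periods are at least $h$, so the accumulated phase error is
$$O(\lambda^{10}\sigma/h)=o(1).$$
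After (7), the state therefore lies in $HE$ with $H=\operatorname{diag}(\sqrt h,h,\dots,h)$. Take $\mu'$ to be the law restricted to this event. We have $\det H=h^{d-1/2}$. For the symplectic benchmark, the product of the planar matrices has determinant $h^{3d/4}$.

**General benchmark.** During selection, the probability of remaining in $|u_1|\le1$ for $i$ steps is $O(2^{-i}/\sigma)$. After leaving, the state reaches the $\lambda\sigma$-neighborhood of $\pm3e_1$ within two steps and stays there. Thus all $B$ selections end in these neighborhoods, except with probability $o(1)$.

The probability of a positive outcome is continuous in $\vartheta$. It equals $1/2$ at $\vartheta=0$ and is smaller than every power of $\sigma$ at $\vartheta=2$. The required $\vartheta$ therefore exists. The probability of never being selected is at most $\eta+o(1)$.

A trajectory passes through the factory at most once, so the preceding analysis applies with the same failure probability. After (7), track all $d$ phases, with periods $(\sqrt h,h,\dots,h)$. Membership in $E$ now depends only on these phases, because $\psi$ is periodic.

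The map $b_{i1}$ preserves the phases if we halve $h_1$ and double $h_i$, since all reciprocal periods remain integers. Halving $u_1$ halves $h_1$ as well. At the end,
$$h_1=\sqrt h\,2^{-k(d-1)}4^{-k}=2^{-k(2d+3)},\qquad h_i=2^kh=2^{-k(2d+3)}\quad(i\ge2).$$
Call this common period $\bar h=h\sqrt B$. No period ever falls below $h$, so the phase error is still $o(1)$. The offset $j/B$ is a multiple of $\bar h$, so storage preserves the phases too.

The total duration is $T=O(B\lambda^5)$. With probability $1-o(1)$, the displacement in the store never exceeds
$$\lambda\sigma\sqrt T=o(\bar h).$$
Thus, on an event of probability at least $1-C_d\eta$, the final state lies in $\bar hE$, in the coordinates of the store. Let $\mu'$ be the law restricted to this event.

To bound its density, consider batch $j$. On this event it follows the prescribed maps, unaffected by the cutoffs. These start from a Gaussian of bounded density and preserve volume, except for the compression by $B$. The resulting density is at most $CB$. Selection uses independent noise and has probability at most $\log(1/\eta)/B$. The batch therefore contributes a bounded density, supported within $\bar h\le1/B$ of its slab. These enlarged slabs have bounded overlap, so $\mu'$ has bounded density. Here
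$$\det H=\bar h^d=h^{d(2d+3)/(2d+4)}.$$

In all three cases $\det H=h^\gamma$ and $h\le C\lambda^{12}\sigma$, so (19) gives the claimed size. On the events used above, the entire trajectory stays in a fixed ball. Taking $C_d\eta\le\delta/8$ makes every $t\le T$ confined. ∎

## VII. Conclusion

For confined, possibly time-varying systems with additive Gaussian noise and two bounded derivatives, we determined the worst-case small-noise exponent of Gaussian mixture propagation in every dimension $d\ge2$. Independent trajectories carrying Riccati covariances attain it for general, volume-preserving and symplectic dynamics, with no dependence on the horizon.

We have not optimized the logarithms or the dependence on $\delta$. The upper bounds apply to time-invariant and to smoother systems, but the benchmarks vary in time, and the general one has rapidly oscillating second derivatives. The exact exponents under these further restrictions are not established here. A deterministic construction of the same size also remains open.
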